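# Agendas on which every reinforcing judgment aggregation rule overrules near-unanimous judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the taxonomy of judgment aggregation rules by Lang, Pigozzi, Slavkovik, van der Torre and Vesic, every rule that satisfies reinforcement violates unanimity. We show that a quantitative form of this conflict affects all reinforcing rules. We give agendas with $M$ rational judgment sets and only $(\log M)^{O(1)}$ issues on which, for large $M$, every reinforcing rule can reject a proposition accepted by all but a fraction $M^{-1/33}$ of the voters. Electorates may have any finite size, and no other property of the rule is assumed. Up to the exponent, no reinforcing rule therefore protects large majorities on these agendas better than plurality voting. A similar bound holds for the agenda of conjunctions of at most three literals over sufficiently many atoms, but not for conjunctions of at most two literals. On the three-literal agenda with sufficiently many atoms, we also show that no rule based on the weighted majoritarian set satisfies both reinforcement and strong unanimity.

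## 1 Introduction

A judgment aggregation rule turns the positions of several voters on logically connected issues into consistent collective positions. Two of the most natural requirements on such a rule are *reinforcement* and *unanimity*. Reinforcement says that if two electorates have outcomes in common, then their union selects exactly those outcomes. Unanimity says that a proposition accepted by everybody is collectively accepted.

In preference aggregation the two requirements are compatible: the Kemeny and Borda social preference functions satisfy both. Lang et al. [11] found a different picture for general agendas. The median rule, the geodesic distance rule and reversal scoring satisfy reinforcement and fail even weak unanimity. The ranked agenda, leximax and Young rules satisfy strong unanimity and fail reinforcement. Lang et al. single out the failure of reversal scoring as surprising, since that rule generalizes the Borda count.

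The two requirements are not formally contradictory, because plurality voting over complete judgment sets satisfies both. But if there are $M$ rational judgment sets, its guarantee covers a proposition only when the share of dissenters is below $1/M$, and $M$ can be exponential in the number $m$ of issues. The ranked agenda rule protects a proposition as soon as the share of dissenters is below $1/m$. We ask whether some reinforcing rule offers comparable protection.

We give three results.

1. On an explicit family of agendas with $m\le(\log_2M)^{27}$ and $M$ large, every reinforcing rule can overrule a majority of at least $1-M^{-1/33}$ (Theorem 1). We do not assume anonymity, neutrality, continuity, independence or majority-preservation.
2. For agendas of conjunctions of literals, the phenomenon starts at length three. With $n$ atoms and length two, the median rule respects every majority above $1-1/(2n)$. With length at least three and $n$ large, every reinforcing rule can overrule a majority of at least $1-2^{-n^{1/9}}$ (Proposition 3 and Corollary 1).
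3. On the latter agendas with enough atoms, a reinforcing rule based on the weighted majoritarian set violates strong unanimity itself. This remains true if the rule may count the joint supporters of any bounded number of propositions (Theorem 2). It covers every scoring rule whose scores are invariant under negating atoms, and so explains why reversal scoring fails strong unanimity.

The closest earlier work concerns particular rules or families. Nehring, Pivato and Puppe [13] determine when sequential majority voting overrules unanimity. Dietrich and List [4] determine which quotas give consistent outcomes. Nehring and Pivato [12], following Young and Levenglick [19], characterize the median rule under regularity assumptions, using reinforcement, continuity and a majoritarian efficiency condition. Generalizations of the Borda count are developed in [3, 5]. We know of no earlier bound of the present kind that applies to all reinforcing rules.

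Our proofs combine ideas from two literatures. Separating hyperplanes were applied to reinforcement by Young [18]; see Pivato [16] for a general treatment. We show that, on our agendas, a reinforcing rule that respects large majorities extends to profiles with *negative* numbers of voters. We then apply it to signed profiles built from the Sherali–Adams solution of the pigeonhole principle [2] and from colourings like those of Razborov [17]. The estimate on these profiles adapts techniques from lower bounds for linear programs and communication protocols [1, 6, 7, 10]. We prove it in full.

Section 2 fixes the framework, and Section 3 presents the rules that serve as benchmarks. Section 4 derives the geometric consequences of reinforcement. Section 5 treats near-unanimity and Section 6 strong unanimity. Section 7 gathers the results.

## 2 Preliminaries

An *agenda* is a finite set of formulas $\mathcal A=\{\varphi_1,\neg\varphi_1,\dots,\varphi_m,\neg\varphi_m\}$, possibly with an integrity constraint. Its *pre-agenda* is $\{\varphi_1,\dots,\varphi_m\}$, and each pair $\varphi_i,\neg\varphi_i$ is an *issue*. Double negations are cancelled. A *rational judgment set* contains one member of each issue and is consistent with the constraint. We write $\mathcal J$ for the set of rational judgment sets, $x,y,z$ for its elements, and $M=|\mathcal J|$.

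Voters are positive integers, and an *electorate* is a nonempty finite set of voters. A *profile* $P$ assigns a member of $\mathcal J$ to each voter of an electorate. It has $|P|$ voters, of whom $N(P,\varphi)$ accept $\varphi$. A *rule* $F$ for $\mathcal A$ assigns a nonempty set $F(P)\subseteq\mathcal J$ to every profile. It is *anonymous* if $F(P)$ depends only on how many voters hold each judgment set. Our negative results concern one agenda at a time, so they also apply to rules defined on all agendas.

**Definition 1 (Reinforcement).** For profiles $P,Q$ on disjoint electorates, let $P+Q$ be their union. The rule $F$ satisfies *reinforcement* if $F(P+Q)=F(P)\cap F(Q)$ whenever this intersection is nonempty.

For anonymous rules this coincides with the formulation by concatenation of profiles in [11].

**Definition 2 ($\varepsilon$-unanimity).** Let $0\le\varepsilon<1/2$. The rule $F$ satisfies *$\varepsilon$-unanimity* if, whenever $N(P,\neg\varphi)\le\varepsilon|P|$, every member of $F(P)$ contains $\varphi$.

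The property becomes weaker as $\varepsilon$ decreases. The case $\varepsilon=0$ is the *strong unanimity* of [11].

We use two families of agendas.

**Definition 3 (Conjunction agendas).** The pre-agenda of $\mathcal C_{n,w}$ consists of atoms $p_1,\dots,p_n$ and all conjunctions of between $2$ and $w$ literals on distinct atoms, each taken once. There is no constraint, and we identify $\mathcal J$ with $\{0,1\}^n$.

**Definition 4 (Appointment agendas).** For $k\ge2$ let $t=k+1$ and $q=k^8$. There are $t$ offices, each with $q$ candidates. The atom $p_{j,a}$ says that office $j$ goes to candidate $a$, and the constraint requires exactly one candidate per office. The pre-agenda of $\mathcal B_k$ consists of all conjunctions of one, two or three atoms concerning distinct offices.

Write $[q]=\{1,\dots,q\}$. For $\mathcal B_k$ we identify $\mathcal J$ with $[q]^t$, so that
$$M=k^{8(k+1)},\qquad m\le(tq)^3\le t^{27}\le(\log_2M)^{27}.$$

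An agenda *separates triples* if, for every $T\subseteq\mathcal J$ with $1\le|T|\le3$ and every $x\in\mathcal J\setminus T$, some proposition of $x$ is rejected by all members of $T$. The agendas $\mathcal B_k$ and $\mathcal C_{n,w}$ with $w\ge3$ separate triples. Indeed, for each member of $T$ choose a coordinate in which it differs from $x$, and take the conjunction describing $x$ on the chosen coordinates.

## 3 Judgment aggregation rules

### 3.1 The ranked agenda rule

The *ranked agenda rule* RA goes through the propositions in an order of non-increasing support, and accepts each one that is consistent with those already accepted. It returns the results of all such orders. The *leximax* rule is a refinement of RA. Neither satisfies reinforcement in general [11]. The following is the usual counting argument for quota rules (see [4]).

**Proposition 1.** *On an agenda with $m\ge2$ issues, RA and leximax satisfy $\varepsilon$-unanimity for every $\varepsilon<1/m$.*

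*Proof.* At most $m$ propositions have support at least $(1-\varepsilon)|P|$. At most $m\varepsilon|P|<|P|$ voters reject one of them, so some voter accepts them all. They are therefore jointly consistent, and RA considers them before all others. $\square$

### 3.2 The plurality rule

The *plurality rule* returns the judgment sets held by the largest number of voters. Like every rule that maximizes a sum of contributions of individual voters, it satisfies reinforcement.

**Proposition 2.** *The plurality rule satisfies $\varepsilon$-unanimity for every $\varepsilon<1/M$.*

*Proof.* An output is held by at least $|P|/M$ voters, so each of its propositions has at least that many supporters. $\square$

### 3.3 Scoring rules

Given a real-valued function $s$ on $\mathcal J\times\mathcal A$, the *scoring rule* $F_s$ of Dietrich [3] maximizes, over $x\in\mathcal J$, the sum over the voters' judgment sets $z$ of
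$$S(x,z)=\sum_{\varphi\in x}s(z,\varphi).$$
The *median rule* MED takes $s(z,\varphi)=1$ if $\varphi\in z$ and $0$ otherwise. *Reversal scoring* takes $s(z,\varphi)$ to be the least number of issues on which $z$ differs from a rational judgment set rejecting $\varphi$.

If $x,z\in\{0,1\}^n$ agree on $a$ atoms, then on $\mathcal C_{n,w}$ the median score $S(x,z)$ equals, up to an additive constant,
$$a+2\sum_{i=2}^w\binom ai. \tag{1}$$
This is because, among the conjunctions on a given set of at least two atoms, $x$ and $z$ disagree on none if they coincide on that set, and on exactly two otherwise.

**Example 1.** On $\mathcal C_{4,3}$, formula (1) gives $0,1,4,11,24$ for $a=0,\dots,4$. Consider the profile of Table 1.

| | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $\neg p_1\wedge\neg p_2\wedge\neg p_3$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Voter 1 | + | − | − | − | − |
| Voter 2 | − | + | − | − | − |
| Voter 3 | − | − | + | − | − |
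| MED | − | − | − | − | + |

*Table 1: The median rule overrules a unanimous judgment on $\mathcal C_{4,3}$.*

Making $p_4$ true only lowers the score. With $p_4$ false and $0,1,2,3$ other atoms true, the total scores are $33,32,23,12$. So MED accepts a conjunction that everybody rejects.

With two literals this cannot happen. The proof uses the random step of Papadimitriou's 2-SAT algorithm [15].

**Proposition 3.** *Let $n\ge2$. On $\mathcal C_{n,2}$, MED satisfies $\varepsilon$-unanimity for every $\varepsilon<1/(2n)$, and no rule satisfies it for $\varepsilon=1/(n+1)$.*

*Proof.* For $w=2$, the score (1) is $a^2$. Suppose that $N(P,\neg\varphi)<|P|/(2n)$ and that $x$ rejects $\varphi$. Then $x$ falsifies a disjunction of one or two literals that is implied by $\varphi$. Flip in $x$ a uniformly chosen atom of this disjunction.

For a voter who satisfies the disjunction, the expected change of score is $1$ or $2a+1$. For any other voter it is $1-2a\ge1-2n$. The expected total change is at least $|P|-2nN(P,\neg\varphi)>0$, so $x$ is not an output.

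For the second claim take $n+1$ voters, who make exactly the first $i$ atoms true for $i=0,\dots,n$. The propositions $p_1$, $\neg p_n$ and $\neg(p_i\wedge\neg p_{i+1})$ for $1\le i<n$ are jointly inconsistent, and each is rejected by only one voter. $\square$

### 3.4 Rules of bounded order

**Definition 5.** A rule is *of order $h$* if its output is determined by the numbers of voters whose judgment sets contain $S$, for all $S\subseteq\mathcal A$ with $|S|\le h$.

The rules of order $1$ are the rules *based on the weighted majoritarian set* of [11]. They include MED, RA, leximax and all rules based on the majoritarian judgment set. Rules of any order are anonymous.

## 4 Reinforcement

For $v\in\mathbb R^{\mathcal J}$ put
$$|v|=\sum_zv_z,\qquad N(v,\varphi)=\sum_{z\ni\varphi}v_z .$$
We call $v$ a *signed profile*. Note that $|v|$ is its total weight, not a norm. The unit vector at $x$ is $\delta_x$. For anonymous rules we identify a profile with its vector of counts.

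We first remove the voters' names and the ties.

**Lemma 1.** *Let $F$ satisfy reinforcement and $\varepsilon$-unanimity, where $\varepsilon\ge0$. There is a map $f$ from the nonzero vectors of $\mathbb Q_{\ge0}^{\mathcal J}$ to $\mathcal J$ such that:*

*(a) each set $f^{-1}(x)$ is closed under addition and under multiplication by positive rationals;*

*(b) $N(P,\varphi)>\varepsilon|P|$ for every $\varphi\in f(P)$.*

*If $F$ is anonymous, then for integer $P$ we may take $f(P)$ to be the first element of $F(P)$ in a fixed order on $\mathcal J$.*

*Proof.* Colour each electorate $i_1<\dots<i_s$ by the map $\mathcal J^s\to2^{\mathcal J}$ that $F$ induces on it. For each $s$ there are finitely many colours. The infinite Ramsey theorem gives infinite sets of voters $V_1\supseteq V_2\supseteq\cdots$ such that all $s$-element subsets of $V_s$ have the same colour.

Fix an order on $\mathcal J$. Given a vector of counts $P$, list its judgment sets in this order, with multiplicity, and assign them to increasing voters of $V_{|P|}$. Let $F'(P)$ be the output of $F$. It does not depend on the voters chosen, and $F'=F$ if $F$ is anonymous.

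Such a realization of $P+Q$ splits into a realization of $P$ and one of $Q$: among the voters holding $x$, put $P_x$ in the first electorate and the rest in the second. Hence $F'$ satisfies reinforcement. It also inherits $\varepsilon$-unanimity.

Let $f(P)$ be the first element of $F'(P)$. If $f(P)=f(Q)=x$, then $x$ is the first element of $F'(P)\cap F'(Q)=F'(P+Q)$. In particular $f$ is invariant under positive integer multiples, so it extends to rational vectors and satisfies (a). Property (b) is $\varepsilon$-unanimity applied to $\neg\varphi$. $\square$

The next lemma provides a winner for every signed profile.

**Lemma 2.** *Suppose that the agenda separates triples, and that some rule satisfies reinforcement and $\varepsilon$-unanimity with $\varepsilon>0$. Then there are closed convex cones $K_x\subseteq\mathbb R^{\mathcal J}$, for $x\in\mathcal J$, such that:*

*(a) if $v\ge0$ and $v_x\ge(1-\varepsilon)|v|$, then $v\in K_x$;*

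*(b) if $v\ge0$, $v\in K_x$ and $\varphi\in x$, then $N(v,\varphi)\ge\varepsilon|v|$;*

*(c) the cones $K_x$ cover the whole of $\mathbb R^{\mathcal J}$.*

*Proof.* Take $f$ from Lemma 1. Separation of triples and Lemma 1(b) give the following fact.

(∗) If $1\le|T|\le3$ and $P$ has weight at most $\varepsilon|P|$ outside $T$, then $f(P)\in T$.

In particular, each $f^{-1}(x)$ is nonempty. For $x\ne y$, the real convex hulls of $f^{-1}(x)$ and $f^{-1}(y)$ are disjoint. Otherwise a finite linear system with rational data would express a common convex combination. That system would have a rational solution, contradicting Lemma 1(a).

Both sets are invariant under positive rational scaling. So there are nonzero linear functionals $\ell_{xy}=-\ell_{yx}$ with $\ell_{xy}\ge0$ on $f^{-1}(x)$ and $\ell_{xy}\le0$ on $f^{-1}(y)$. Define
$$K_x=\{v\in\mathbb R^{\mathcal J}:\ \ell_{xy}(v)\ge0\text{ for all }y\ne x\}.$$
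This closed cone contains $f^{-1}(x)$. Approximating real vectors by rational ones, from above on $T$ and from below elsewhere, we obtain from (∗):

(∗∗) If $1\le|T|\le3$ and $v\ge0$ has weight at most $\varepsilon|v|$ outside $T$, then $v\in\bigcup_{x\in T}K_x$.

Taking $T=\{x\}$ proves (a).

By (a), the convex set $K_x\cap\mathbb R_{\ge0}^{\mathcal J}$ has nonempty interior, so its rational interior points are dense in it. At such a point $P$ all $\ell_{xy}(P)$ are positive, which forces $f(P)=x$. Lemma 1(b) and passage to the limit prove (b).

We also have
$$\ell_{xy}(\delta_x)>0>\ell_{xy}(\delta_y). \tag{2}$$
Indeed, $\ell_{xy}(\delta_x)\ge0$. If it were zero, then (a) applied to $(1-\varepsilon)\delta_x+\varepsilon\delta_z$ would give $\ell_{xy}(\delta_z)\ge0$ for all $z$. The nonzero functional $\ell_{xy}$ would be positive on every strictly positive vector, although $K_y$ contains such vectors. The other inequality is symmetric.

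To prove (c), fix three distinct judgment sets $x,y,z$. Put $T=\{x,y,z\}$ and
$$\Lambda v=(\ell_{xy}(v),\ell_{yz}(v),\ell_{zx}(v)).$$
Let $O\subseteq\mathbb R^3$ consist of the vectors whose entries are all positive or all negative. We show that the image of $\Lambda$ misses $O$. By definition of the cones, $\Lambda v\notin O$ for $v\in K_x\cup K_y\cup K_z$.

The Knaster–Kuratowski–Mazurkiewicz lemma [9] says that closed sets indexed by the vertices of a simplex have a common point in the simplex if each face is covered by the sets indexed by its own vertices. By (∗∗), there is therefore a probability vector $u$ supported on $T$ that lies in $K_x\cap K_y\cap K_z$. Then $\Lambda u=0$. Each member of $T$ contains a proposition rejected by the other two, so (b) gives $u_x,u_y,u_z\ge\varepsilon$.

Let $v$ be any vector that is nonnegative outside $T$. For small $\lambda>0$, statement (∗∗) applies to $u+\lambda v$. Since $\Lambda(u+\lambda v)=\lambda\Lambda v$, it follows that
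$$\Lambda v\notin O\quad\text{whenever $v$ is nonnegative outside }T. \tag{3}$$

Let $H$ be the span of $\Lambda\delta_x,\Lambda\delta_y,\Lambda\delta_z$. By (3), $H$ misses $O$, so $\dim H\le2$. If $\dim H\le1$, then on the span of $\delta_x,\delta_y,\delta_z$ the three functionals are multiples of a single functional. By (2), its values at $\delta_x,\delta_y,\delta_z$ would have pairwise opposite signs, which is impossible. Thus $H$ is a plane not containing $(1,1,1)$.

If $\Lambda\delta_{z'}\notin H$ for some $z'\notin T$, then the affine plane $\Lambda\delta_{z'}+H$ contains a nonzero multiple of $(1,1,1)$. This contradicts (3). Hence the image of $\Lambda$ is $H$, which misses $O$.

Finally, let $v$ be a vector at which no $\ell_{xy}$ vanishes. The relation "$\ell_{xy}(v)>0$" is a tournament on $\mathcal J$, and we have shown that it has no cyclic triangle. It is therefore a linear order, and $v\in K_x$ for its top element $x$. Such vectors are dense and the finitely many cones are closed, which proves (c). $\square$

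A signed profile may have a winner containing a proposition with zero support. We now show that this requires a definite amount of negative weight. Put $v^-_z=\max(0,-v_z)$.

**Lemma 3.** *In the setting of Lemma 2, let $v\in K_x$ with $|v|=1$. If $N(v,\varphi)=0$ for some $\varphi\in x$, then $|v^-|\ge\varepsilon^2$.*

*Proof.* Let $\nu=|v^-|$. By Lemma 2(a), the vector $v^-+\frac{1-\varepsilon}{\varepsilon}\nu\delta_x$ lies in $K_x$. So does
$$u=v+v^-+\frac{1-\varepsilon}{\varepsilon}\,\nu\,\delta_x .$$
We have $u\ge0$, $|u|\ge1$ and $N(u,\varphi)\le\nu/\varepsilon$. Lemma 2(b) gives $\nu/\varepsilon\ge\varepsilon$. $\square$

## 5 Near-unanimity

**Theorem 1.** *For all sufficiently large $k$, no rule for the agenda $\mathcal B_k$ satisfies both reinforcement and $M^{-1/33}$-unanimity.*

By Proposition 2, the exponent $1/33$ cannot be replaced by any number greater than $1$. By Proposition 1, every $\varepsilon<(\log_2M)^{-27}$ is attainable on the same agenda if reinforcement is dropped.

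The proof constructs many signed profiles, in each of which every possible winner contains a proposition with zero support. Many of them must have the same winner and the same unsupported proposition. We show that their average has too little negative weight for Lemma 3.

### 5.1 Signed profiles from colourings

Recall that there are $t=k+1$ offices. We use $k$ colours, identified with $\mathbb Z_k$. For a proper subset $S$ of $[t]$ and $c\in\mathbb Z_k^t$, let
$$\psi_S(c)=\begin{cases}\dfrac{k^{|S|}}{k(k-1)\cdots(k-|S|+1)}&\text{if the }c_j,\ j\in S,\text{ are pairwise distinct},\\[2mm]0&\text{otherwise.}\end{cases}$$
Thus $\psi_\emptyset=1$ and $0\le\psi_S\le k^k/k!\le e^k$. Averaging $\psi_S$ over $c_j$ gives $\psi_{S\setminus\{j\}}$. Define
$$\Psi=\sum_{S\subsetneq[t]}(-1)^{k-|S|}\psi_S .$$
Then $|\Psi(c)|\le2^te^k\le6^t$ for all $c$.

When we average $\Psi$ over $c_j$, the terms for $S$ and $S\cup\{j\}$ cancel in pairs, and only $\psi_{[t]\setminus\{j\}}$ remains. Consequently,
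$$\text{for every }S\subsetneq[t],\text{ averaging }\Psi\text{ over the coordinates outside }S\text{ gives }\psi_S. \tag{4}$$

A *colouring* is a tuple $\tau=(\tau_1,\dots,\tau_t)$ of maps $\tau_j:[q]\to\mathbb Z_k$. It is *balanced* if each $\tau_j$ uses each colour exactly $q/k$ times. Let $\Omega$ be the set of balanced colourings. For $z\in[q]^t$ write $\tau(z)=(\tau_1(z_1),\dots,\tau_t(z_t))$, and define the signed profile
$$v^\tau_z=\Psi(\tau(z))/M .$$
If $\tau$ is balanced and $z$ is uniform, the colours $\tau_j(z_j)$ are independent and uniform. Applying (4) with $S=\emptyset$, and with $S=\{j,j'\}$ for $j\ne j'$, we obtain
$$|v^\tau|=1,\qquad N(v^\tau,\,p_{j,a}\wedge p_{j',b})=0\quad\text{whenever }\tau_j(a)=\tau_{j'}(b). \tag{5}$$

The following estimate does not involve aggregation rules. It is proved in the Appendix.

**Lemma 4.** *Let $k$ be sufficiently large and let $E\subseteq\Omega$ satisfy $|E|\ge|\Omega|/M^2$. If $v$ is the average of the $v^\tau$ over $\tau\in E$, then*
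$$|v^-|\le3\cdot6^t\,k^{-k/2}.$$

### 5.2 Proof of Theorem 1

Suppose that a rule for $\mathcal B_k$ satisfies reinforcement and $\varepsilon$-unanimity with $\varepsilon>0$. Take the cones of Lemma 2.

For each $\tau\in\Omega$, Lemma 2(c) gives a judgment set $x$ with $v^\tau\in K_x$. This $x$ fills $k+1$ offices and there are only $k$ colours, so two of its appointees have the same colour. By (5), $x$ contains a conjunction $\varphi$ of two atoms with $N(v^\tau,\varphi)=0$.

There are at most $M\binom t2\le M^2$ possible pairs $(x,\varphi)$. One pair therefore serves for all $\tau$ in a set $E$ with $|E|\ge|\Omega|/M^2$. Let $v$ be the average of these $v^\tau$. Then $v\in K_x$ by convexity, $|v|=1$, and $N(v,\varphi)=0$. Lemmas 3 and 4 give
$$\varepsilon^2\le3\cdot6^{k+1}k^{-k/2}.$$
Since $M^{-2/33}=k^{-16(k+1)/33}$ and $16/33<1/2$, the right-hand side is less than $M^{-2/33}$ for large $k$. Hence $\varepsilon<M^{-1/33}$. $\square$

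The failure is not an artefact of ties. Suppose that the rule is anonymous and returns only the voter's own judgment set on one-voter profiles. If $x$ is an offending output at $P$, take many copies of $P$ and add one voter holding $x$. By reinforcement, $x$ becomes the only output, while the share of dissenters changes as little as we wish.

### 5.3 Conjunction agendas

**Corollary 1.** *For all sufficiently large $n$ and every $w\ge3$, no rule for $\mathcal C_{n,w}$ satisfies both reinforcement and $2^{-n^{1/9}}$-unanimity.*

*Proof.* Take the largest $k$ with $2tq\le n$. Name $2tq$ of the atoms $p_{j,a}$ and $s_{j,a}$, for $j\in[t]$ and $a\in[q]$. Let $Y$ be the set of valuations that make all other atoms false and satisfy, for all $j$ and all $a\ge2$,
$$s_{j,1}\leftrightarrow p_{j,1},\qquad s_{j,a}\leftrightarrow(s_{j,a-1}\vee p_{j,a}),\qquad\neg(s_{j,a-1}\wedge p_{j,a}),\qquad s_{j,q}.$$
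These conditions say that exactly one $p_{j,a}$ is true for each $j$, and they determine the atoms $s_{j,a}$. So $Y$ is a copy of $[q]^t$.

Each condition involves at most three atoms, and is therefore equivalent to a set of propositions of $\mathcal C_{n,w}$. Hence a rule satisfying $\varepsilon$-unanimity has all its outputs in $Y$ whenever all voters are in $Y$. Its restriction to these profiles is a rule for $\mathcal B_k$. The restriction inherits reinforcement. It also inherits $\varepsilon$-unanimity, because every issue of $\mathcal B_k$ is an issue of $\mathcal C_{n,w}$.

Theorem 1 gives $\varepsilon<M^{-1/33}$ with $M=k^{8(k+1)}$. Since $\log M=\Theta(n^{1/9}\log n)$, the claim follows. $\square$

## 6 Strong unanimity

Theorem 1 leaves room for $\varepsilon=0$, which the plurality rule attains by counting complete judgment sets. Counts of bounded order do not suffice.

**Theorem 2.** *Fix $h\ge1$ and $w\ge3$. For all sufficiently large $n$, no rule of order $h$ for $\mathcal C_{n,w}$ satisfies both reinforcement and strong unanimity. In particular, no rule based on the weighted majoritarian set does.*

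We use two known results.

- *The multidimensional Hales–Jewett theorem* [8]. Fix a finite alphabet, a number of colours and $n'\ge1$. For all large $L$, every colouring of the words of length $L$ admits disjoint nonempty sets of positions $W_1,\dots,W_{n'}$ and fixed letters at the other positions, such that all words having these fixed letters and constant on each $W_i$ receive the same colour.
- *A degree bound of Ehlich–Zeller and Rivlin–Cheney*, as stated in [14]. Suppose that a real polynomial $g$ satisfies $b_1\le g(i)\le b_2$ for $i=0,\dots,d$, and that $|g'|\ge c>0$ somewhere in $[0,d]$. Then $\deg g\ge\sqrt{cd/(c+b_2-b_1)}$.

A *triple choice* on $\{0,1\}^n$ is a map that selects one member from every multiset of three points.

**Lemma 5.** *For every $d\ge0$, all sufficiently large $n$, and every triple choice $f$ on $\{0,1\}^n$, there is an injection $e:\{0,1,2\}^d\times\{0,1\}\to\{0,1\}^n$ such that:*

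*(a) each coordinate of $e$ depends on at most one of its $d+1$ arguments;*

*(b) if $1\le j\le d$, the tuples $c,c',c''$ are zero before position $j$, and $(c_j,c_j',c_j'')=(0,1,2)$, then $f(e(c),e(c'),e(c''))=e(c)$.*

*Proof.* We use induction on $d$. For $d=0$, any injection works. Let $n'$ be a length that works for $d-1$, and write $n=3+L$ with $L$ large.

Let $u^0,u^1,u^2$ be three distinct strings of length three. A word of length $L$ over the alphabet $\{0,1\}^3$ is a triple $(a^0,a^1,a^2)$ of binary strings. Colour it by the index of the string that $f$ selects from the concatenations $u^0a^0,u^1a^1,u^2a^2$. Apply the Hales–Jewett theorem to this colouring.

For $i=0,1,2$ define an injection $\iota_i:\{0,1\}^{n'}\to\{0,1\}^n$ as follows. The string $\iota_i(b)$ begins with $u^i$, has value $b_s$ throughout $W_s$, and has the $i$th components of the fixed letters elsewhere. The index selected from $\iota_0(b^0),\iota_1(b^1),\iota_2(b^2)$ does not depend on $b^0,b^1,b^2$. Renumber the three injections so that this index is $0$.

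Through $\iota_0$, the map $f$ induces a triple choice on $\{0,1\}^{n'}$. Let $e'$ be the injection obtained for it by induction, and put
$$e(c_1,c_2,\dots,c_{d+1})=\iota_{c_1}\big(e'(c_2,\dots,c_{d+1})\big).$$
This map is injective. Its coordinates in the sets $W_s$ are coordinates of $e'$, and the others depend only on $c_1$, which proves (a). Property (b) holds for $j=1$ by construction, and for $j>1$ by induction. $\square$

*Proof of Theorem 2.* Suppose that $F$ is such a rule, and let $f(P)$ be the first element of $F(P)$, as in Lemma 1. By strong unanimity and separation of triples, $f$ restricts to a triple choice. Apply Lemma 5 with $d=4w^2h^2+1$, and put $x=e(\mathbf 0,0)$ and $y=e(\mathbf 0,1)$.

Let $\mu(z)$ list the values at $z$ of all monomials of degree at most $wh$ in the atoms, and let $\mu(P)=\sum_zP_z\mu(z)$. The joint acceptance of $h$ propositions depends on at most $wh$ atoms, so $\mu(P)$ determines $f(P)$.

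Consider the two finite sets of vectors $\mu(P)$ coming from three-voter profiles with $f(P)=x$ and with $f(P)=y$. Their convex hulls are disjoint. Otherwise two rational convex combinations would coincide, and after clearing denominators Lemma 1(a) would give profiles with the same $\mu$ and different values of $f$. Strict separation yields a polynomial $\ell$ of degree at most $wh$ such that
$$\sum_zP_z\ell(z)>\sum_zQ_z\ell(z)\quad\text{whenever }|P|=|Q|=3,\ f(P)=x,\ f(Q)=y. \tag{6}$$

For $c\in\{0,1,2\}^d$ put $D(c)=\ell(e(c,0))-\ell(e(c,1))$. Let $c'$ and $c''$ have their first nonzero entries in the same position, equal to $1$ and $2$ respectively. For all bits $\beta',\beta''$, Lemma 5(b) allows us to apply (6) to
$$P=\langle x,\ e(c',\beta'),\ e(c'',\beta'')\rangle,\qquad Q=\langle y,\ e(c',1-\beta'),\ e(c'',1-\beta'')\rangle .$$
The four resulting inequalities give
$$D(\mathbf 0)>|D(c')|+|D(c'')| .$$
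Here $c'$ and $c''$ vary independently. So for each position $j$ there is $s_j\in\{1,2\}$ such that $|D(c)|<D(\mathbf 0)/2$ for every $c$ whose first nonzero entry is $s_j$ in position $j$.

For $b\in\{0,1\}^d$ define $G(b)=D(s_1b_1,\dots,s_db_d)/D(\mathbf 0)$. By Lemma 5(a), $G$ is a polynomial of degree at most $wh$. It satisfies $G(\mathbf 0)=1$ and $|G(b)|<1/2$ for $b\ne\mathbf 0$.

Let $g(i)$ be the average of $G$ over the strings with $i$ ones. A product of $s$ distinct variables has average $\binom is/\binom ds$, so $g$ is a polynomial of degree at most $wh$. We have $g(0)=1$ and $|g(i)|\le1/2$ for $i=1,\dots,d$. In particular $|g'|\ge1/2$ somewhere in $[0,1]$. The degree bound, with $b_1=-1/2$ and $b_2=1$, gives $\deg g\ge\sqrt{d/4}>wh$, a contradiction. $\square$

Replacing some atoms by their negations permutes both the propositions and the judgment sets of $\mathcal C_{n,w}$. Call a score function *invariant* if it is unchanged by all such substitutions. The score functions of the median rule and of reversal scoring are invariant.

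**Corollary 2.** *Fix $w\ge3$. For all sufficiently large $n$, no scoring rule for $\mathcal C_{n,w}$ with an invariant score function satisfies strong unanimity.*

*Proof.* For each $z$, the score $S(x,z)$ is a polynomial of degree at most $w$ in $x$. Negating the atoms on which $x$ and $z$ differ exchanges $x$ and $z$, so $S(x,z)=S(z,x)$. Hence $S(x,\cdot)$ also has degree at most $w$. Every nonconstant monomial of degree at most $w$ is the indicator of a proposition of the agenda. The total scores are therefore determined by the numbers $N(P,\varphi)$. The rule is of order $1$ and satisfies reinforcement, so Theorem 2 applies. $\square$

## 7 Summary

We have bounded the share of dissenters that a reinforcing rule can be guaranteed to withstand. Table 2 collects the values of $\varepsilon$.

| Agenda | Attained by RA | Attained with reinforcement | Impossible with reinforcement |
|---|---|---|---|
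| $\mathcal C_{n,2}$ | any $\varepsilon<1/m$ | any $\varepsilon<1/(2n)$, by MED | $1/(n+1)$ |
| $\mathcal C_{n,w}$, fixed $w\ge3$, large $n$ | any $\varepsilon<1/m$, where $m=O(n^w)$ | any $\varepsilon<2^{-n}$, by plurality | $2^{-n^{1/9}}$ |
| $\mathcal B_k$, large $k$ | any $\varepsilon<(\log_2M)^{-27}$ | any $\varepsilon<1/M$, by plurality | $M^{-1/33}$ |

*Table 2: Values of $\varepsilon$ for which $\varepsilon$-unanimity is attainable or impossible. In the second row, reinforcing rules of any fixed order fail even for $\varepsilon=0$ once $n$ is large enough.*

The comparison of Lang et al. [11] ends with two groups of undominated rules: the median rule on one side, and ranked agenda and leximax on the other. Theorem 1 shows that no rule, however it is defined, combines on all agendas the reinforcement of the first with the protection of large majorities offered by the second. Theorem 2 shows that no generalization of the Borda or Kemeny rule to all agendas keeps three of their features together: reinforcement, strong unanimity, and dependence on support counts alone.

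Our impossibility results are asymptotic, and we have not optimized the constants. We do not know whether the exponent $1/33$ can be brought close to $1$ on agendas with $(\log M)^{O(1)}$ issues, or whether the invariance assumption can be removed from Corollary 2. The preference agenda does not separate triples, so the best $\varepsilon$ for reinforcing social preference functions lies outside the present method.

## Appendix: Proof of Lemma 4

The restriction in Step 1 is the density argument of [6]. The use of decaying Fourier coefficients in Steps 2 and 3 follows the approach of [7, 10].

Put
$$\theta=6^tk^{-k/2},\qquad\sigma=k^{-7},\qquad\eta=\frac1{4k^2},\qquad r=\lfloor k^3/256\rfloor .$$
Let $A(z)=Mv_z$ be the average of $\Psi(\tau(z))$ over $\tau\in E$, and let
$$Z=\{z\in[q]^t:\ A(z)<-2\theta\}.$$
Since $|A(z)|\le6^t$, we have $|v^-|\le2\theta+6^t|Z|/M$. It suffices to prove that $|Z|\le k^{-k/2}M$. Suppose that this fails.

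**Step 1: a well-spread part of $Z$.** Choose $B\subseteq[t]$ of maximum size for which some $a\in[q]^B$ satisfies
$$\Pr_{z\in Z}[z_B=a]\ge\sigma^{|B|}.$$
The empty set qualifies. The probability on the left is at most $q^{t-|B|}/|Z|<k^{k/2}q^{-|B|}$. Since $\sigma q=k$, it follows that $|B|<k/2$.

Let $Z'=\{z\in Z:z_B=a\}$, which is nonempty, and let $R=[t]\setminus B$. By maximality of $B$,
$$\Pr_{z\in Z'}[z_S=b]\le\sigma^{|S|}\qquad\text{for all }S\subseteq R\text{ and }b\in[q]^S. \tag{7}$$

**Step 2: good colourings.** Let $\omega$ be a primitive $k$th root of unity. For $\alpha,c\in\mathbb Z_k^R$ put $\chi_\alpha(c)=\omega^{\sum_j\alpha_jc_j}$, and let $|\alpha|$ be the number of nonzero entries of $\alpha$. For $\beta\in\mathbb Z_k^B$, expand
$$\Psi(\beta,c)=\sum_\alpha g_\alpha(\beta)\chi_\alpha(c),\qquad g_\alpha(\beta)=\mathbb E_c\big[\Psi(\beta,c)\overline{\chi_\alpha(c)}\big].$$
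By (4), $g_0(\beta)=\psi_B(\beta)\ge0$. If the support $S$ of $\alpha$ is a proper subset of $R$, then (4) lets us replace $\Psi$ by the nonnegative function $\psi_{B\cup S}$ in the expectation. Hence
$$|g_\alpha(\beta)|\le\mathbb E_c\,\psi_{B\cup S}(\beta,c)=g_0(\beta).$$
If the support of $\alpha$ is all of $R$, we use the bound $|g_\alpha(\beta)|\le6^t$.

Define
$$W_\alpha(\tau)=\mathbb E_{z\in Z'}\,\chi_\alpha\big((\tau_j(z_j))_{j\in R}\big),$$
and call $\tau$ *good* if $|W_\alpha(\tau)|\le\eta^{|\alpha|}$ for all $\alpha\ne0$. We have
$$\sum_{\alpha\ne0}\eta^{|\alpha|}\le(1+k\eta)^t-1\le e^{1/2}-1<1,\qquad\sum_{|\alpha|=|R|}\eta^{|\alpha|}\le(k\eta)^{|R|}\le k^{-k/2}.$$
On $Z'$, the colours $\beta=(\tau_j(a_j))_{j\in B}$ do not depend on $z$. For a good $\tau$, the term $g_0(\beta)$ therefore dominates all other terms without full support, and
$$\mathbb E_{z\in Z'}\Psi(\tau(z))=\sum_\alpha g_\alpha(\beta)W_\alpha(\tau)\ \ge\ -6^tk^{-k/2}=-\theta. \tag{8}$$

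**Step 3: almost all colourings are good.** Choose all values $\tau_j(b)$ independently and uniformly, without requiring balance. Fix $\alpha\ne0$ with support $S$, and let $s=|S|$.

Expand $\mathbb E_\tau|W_\alpha(\tau)|^{2r}$ using independent uniform samples $z^1,\dots,z^{2r}$ from $Z'$. For given samples, the expectation over $\tau$ has modulus at most $1$. It vanishes if, for some $j\in S$, some value occurs exactly once among $z^1_j,\dots,z^{2r}_j$. Otherwise, for each $j\in S$, at least $r$ of the samples repeat an earlier value in coordinate $j$.

There are at most $4^{rs}$ ways to specify $r$ such samples for each $j\in S$. Fix one specification and reveal the samples in order. By (7), a sample that must repeat earlier values in $i$ specified coordinates does so with conditional probability at most $(2r\sigma)^i$. There are $rs$ requirements in total, so
$$\mathbb E_\tau|W_\alpha(\tau)|^{2r}\le(8r\sigma)^{rs}.$$
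Our parameters give $8r\sigma/\eta^2\le1/2$. By Markov's inequality,
$$\Pr_\tau\big[\,|W_\alpha(\tau)|>\eta^s\,\big]\le(8r\sigma/\eta^2)^{rs}\le2^{-r}.$$
Thus $\tau$ fails to be good with probability at most $k^t2^{-r}$.

**Step 4: conclusion.** Each $\tau_j$ has at most $(q+1)^k$ possible vectors of colour counts, and the balanced vector is the most likely. Hence
$$\Pr_\tau[\tau\in E]\ge(q+1)^{-kt}M^{-2}=2^{-O(k^2\log k)}.$$
The fraction of members of $E$ that are not good is therefore at most $2^{-r+O(k^2\log k)}$. For large $k$ this is at most $k^{-k/2}$, because $r$ is of order $k^3$.

Using (8) for good colourings and $|\Psi|\le6^t$ for the others, we obtain
$$\mathbb E_{z\in Z'}A(z)\ge-\theta-6^tk^{-k/2}=-2\theta .$$
This contradicts the fact that $A(z)<-2\theta$ throughout $Z'$. $\square$
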